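\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assume}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\M}{\mathcal{M}^N}
\newcommand{\ortho}{\operatorname{ortho}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Constant and Explicit Radii for Orthogonality Constrained\\ Line Search Methods without Backtracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptive step size strategy of Dai, Zhang and Zhou replaces backtracking by a test on a quadratic model and a radius that bounds the step length. Their theorem gives a subsequence of vanishing gradients for some unknown radii, while their computations use a constant radius. We prove that every sufficiently small constant radius makes the whole sequence converge linearly, from every starting point, if the energy satisfies an error bound. This covers all Morse--Bott energies, and hence generic ones. A quartic example shows that the error bound cannot be omitted. We also give explicit radii that need no problem constants and guarantee convergence of the gradients without the error bound. Finally, we show that for Barzilai--Borwein step sizes the model test is unnecessary. Clipping the step length alone gives global linear convergence on the same class of nonconvex problems.
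\end{abstract}

\section{Introduction}
Eigenvalue computations and Kohn--Sham density functional theory both lead to problems of the form
\begin{equation}\label{prob}
\min_{U\in\M}E(U),\qquad \M=\{U\in V^N:\ U^TU=I_N\},
\end{equation}
where $V$ is a Hilbert space. Line search methods for \eqref{prob} are usually made globally convergent by monotone or non-monotone backtracking \cite{AMS,WY,ZH}. Each rejected trial point then costs an orthogonalization and an evaluation of $E$.

Dai, Zhang and Zhou \cite{DZZ} avoid trial points altogether. They shorten a proposed step to length at most $\vartheta_n$, test it on a quadratic model, and use the minimizer of the model if the test fails. Their main theorem states that \emph{there exist} radii $\vartheta_n$ for which $\liminf_n\|\nabla_GE(U_n)\|=0$. The radii in the proof depend on the values of $E$ along the search curve, which the method is designed not to compute. Their experiments use $\vartheta_n=0.2$. They leave open how to choose the radii and how to do without the Hessian in the test.

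Other rules without backtracking have been analyzed since then. On manifolds, the rules in \cite{BGLZ,GS,YI} reach an $\epsilon$-stationary point of a nonconvex function in $O(\epsilon^{-2})$ iterations. In Euclidean space, special schedules attain $O(\epsilon^{-7/4})$ under a Lipschitz Hessian \cite{HJ}; see also \cite{LZZ}. These methods prescribe their own step sizes, so they do not justify taking steps such as those of Barzilai and Borwein (BB) \cite{BB}, which are used in \cite{DZZ}. The BB method converges on strictly convex quadratics and near nondegenerate minimizers \cite{AK,DL,LS,Ra}. For nonconvex problems it is normally combined with backtracking \cite{IP,Ra97}. The work closest to ours is that of Burdakov, Dai and Huang \cite{BDH}. They bound the BB step length by a constant and prove global convergence for \emph{strongly convex} functions on $\mathbb{R}^d$.

In this paper we strengthen the theorem of \cite{DZZ} in three ways.
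\begin{itemize}
\item Under an error bound and the usual conditions on the directions, \emph{all} sufficiently small radii with divergent sum work, and the whole sequence converges to one stationary point. For a constant radius the convergence is linear (Theorem \ref{main}). Without the error bound, every constant radius can fail (Proposition \ref{cycle}).
\item An explicit formula for the radii recovers the conclusion of \cite{DZZ} under their conditions on the energy and the directions. It gives linear convergence whenever the hypotheses of the first item hold, with no parameter required to be small (Theorem \ref{explicit}).
\item For BB step sizes, both results remain true when the model test is removed, and the asymptotic rate is explicit (Theorem \ref{bb}). The resulting method uses no Hessian and no function values. To our knowledge, this is the first proof that the BB method, safeguarded only by a constant bound on the step length, converges globally on a generic class of nonconvex problems.
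\end{itemize}

Section \ref{sec-pre} fixes the setting and recalls the strategy of \cite{DZZ}. Section \ref{sec-rad} treats the choice of the radii, and Section \ref{sec-bb} the BB method. Section \ref{sec-end} contains closing remarks. Two technical lemmas are proved in Appendix \ref{app}.

\section{Preliminary}\label{sec-pre}
\subsection{Setting}
Let $V$ be a real Hilbert space. For $U,W\in V^N$ put $U^TW=(\ip{u_i}{w_j}_V)_{i,j=1}^N$ and $\ip UW=\operatorname{tr}(U^TW)$. We write $\|\cdot\|$ for the induced norm and for operator norms. As in \cite{DZZ}, $E$ is twice differentiable near $\M$, attains its minimum on $\M$, and satisfies $E(UQ)=E(U)$ for $U\in\M$ and orthogonal $Q$. Thus $E$ is a function on the Grassmann manifold, with tangent spaces $\mathcal T_U=\{D:U^TD=0\}$. Its gradient and Hessian are \cite{EAS}
\[
G(U)=\nabla_GE(U)=(I-UU^T)\nabla E(U),\qquad
H_UD=(I-UU^T)\nabla^2E(U)[D]-DU^T\nabla E(U).
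\]
We extend $H_U$ by zero on $\mathcal T_U^\perp$, which makes it a self-adjoint operator on $V^N$, and set
\[
\omega(r)=\sup\{\|H_U-H_W\|:\ U,W\in\M,\ \|U-W\|\le r\}.
\]
A point $Z\in\M$ is \emph{stationary} if $G(Z)=0$. The image of $tD\in\mathcal T_U$ under a fixed retraction is denoted by $\ortho(U,D,t)\in\M$. The following assumption is in force throughout.

\begin{assume}\label{basic}
There are $L>0$ and $M\ge1$ such that, for all $U\in\M$,
\[
\|H_U\|\le L,\qquad \|\ortho(U,D,1)-U-D\|\le M\|D\|^2\quad(D\in\mathcal T_U,\ \|D\|\le1).
\]
\end{assume}

The first inequality is assumed in \cite{DZZ}. The second holds for every retraction if $\dim V<\infty$, by compactness. It holds for the polar, QR and geodesic retractions in any dimension.

\begin{lemma}\label{taylor}
The numbers $\Gamma=\sup_{\M}\|G\|$ and $\Delta=\sup_{\M}E-\min_{\M}E$ are finite. There is $\Lambda\ge1$, depending only on $N,L,M$, such that $G$ is $\Lambda$-Lipschitz on $\M$ and the following holds. If $p\in\mathcal T_U$ is a unit vector, $s>0$ and $W=\ortho(U,p,s)$, then
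\begin{gather}
\|W-U\|\le\Lambda s,\qquad \|G(W)-G(U)\|\le\Lambda s,\label{lip}\\
|E(W)-E(U)-s\ip{G(U)}p|\le\Lambda s^2,\label{first}\\
\big|E(W)-E(U)-s\ip{G(U)}p-\tfrac{s^2}2\ip{H_Up}p\big|\le\Lambda s^2\big(\omega(6s)+s+\|G(U)\|\big).\label{second}
\end{gather}
\end{lemma}

\subsection{Orthogonality constrained line search method}
We study iterations $U_{n+1}=\ortho(U_n,D_n,t_n)$ with $t_n>0$ and descent directions $D_n\in\mathcal T_{U_n}$. Write
\[
E_n=E(U_n),\quad g_n=G(U_n),\quad p_n=\frac{D_n}{\|D_n\|},\quad
\sigma_n=-\ip{g_n}{p_n}>0,\quad s_n=t_n\|D_n\|.
\]
The iteration stops if it meets a stationary point. All statements below concern the remaining case, in which $g_n\ne0$ for every $n$.

For $\alpha\in[0,1)$, the reference values of Zhang and Hager \cite{ZH} are given by $\mathcal C_0=E_0$, $Q_0=1$ and
\begin{equation}\label{ref}
Q_{n+1}=\alpha Q_n+1,\qquad
\mathcal C_{n+1}=(1-Q_{n+1}^{-1})\mathcal C_n+Q_{n+1}^{-1}E_{n+1}.
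\end{equation}
Note that $1-\alpha\le Q_n^{-1}\le1$. In terms of step lengths, the method of \cite{DZZ} is as follows.

\begin{algo}[Adaptive step size method \cite{DZZ}]\label{algA}
Fix $U_0\in\M$, $\eta\in(0,1)$, $\alpha\in[0,1)$ and $t_{\min}>0$. At iteration $n$, choose a descent direction $D_n$, a guess $t_n^{\rm initial}$ and a radius $\vartheta_n>0$.
\begin{enumerate}
\item \textbf{Estimate.} Put $s_n=\min\{\max(t_n^{\rm initial},t_{\min})\|D_n\|,\vartheta_n\}$ and
\[
m_n(s)=E_n-\sigma_ns+\tfrac12s^2\ip{H_{U_n}p_n}{p_n}.
\]
\item \textbf{Judge.} Keep $s_n$ if $m_n(s_n)\le\mathcal C_n-\eta\sigma_ns_n$.
\item \textbf{Improve.} Otherwise replace $s_n$ by the minimizer of $m_n$ on $[0,\vartheta_n]$.
\end{enumerate}
Then set $U_{n+1}=\ortho(U_n,p_n,s_n)$.
\end{algo}

Whichever branch is taken, we have with $\tau=t_{\min}$ that
\begin{equation}\label{range}
\min\{\vartheta_n,\ \tau\|D_n\|,\ \sigma_n/L\}\le s_n\le\vartheta_n.
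\end{equation}
The main theorem of \cite{DZZ} assumes that there are $a,\delta,C>0$ with
\begin{equation}\label{weak}
-\ip{g_n}{D_n}\ge\delta\|g_n\|^a\quad\text{and}\quad\|D_n\|\le C\qquad\text{for infinitely many }n.
\end{equation}
It concludes that $\liminf_n\|g_n\|=0$ for some sequence of radii. For statements about the whole sequence we use the standard condition that, for some $c_0>0$,
\begin{equation}\label{angle}
\sigma_n\ge c_0\|g_n\|\quad\text{and}\quad\|D_n\|\ge c_0\|g_n\|\qquad\text{for all }n.
\end{equation}
It holds for $D_n=-g_n$. For other directions it can be enforced by resetting to $-g_n$.

\section{Choice of the radii}\label{sec-rad}
\subsection{An obstruction}
We first show that smoothness alone does not justify a constant radius. With $S_n=U_{n+1}-U_n$ and $Y_n=g_{n+1}-g_n$, the BB guesses used in \cite{DZZ} are
\begin{equation}\label{bbsteps}
t_n^{\rm BB1}=\frac{\|S_{n-1}\|^2}{|\ip{S_{n-1}}{Y_{n-1}}|},\qquad
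t_n^{\rm BB2}=\frac{|\ip{S_{n-1}}{Y_{n-1}}|}{\|Y_{n-1}\|^2}.
\end{equation}

\begin{proposition}\label{cycle}
Let $N=1$ and $V=\mathbb R^3$, use the QR retraction, and let
\[
E(x,y,z)=x^4-4x^3y-18x^2y^2+4xy^3+y^4.
\]
Take $D_n=-g_n$, and $t_n^{\rm initial}=t_n^{\rm BB1}$ for $n\ge1$. For all $\eta,\alpha,t_{\min}$ and every sequence of radii with $\inf_n\vartheta_n>0$, there are $U_0$ and $t_0^{\rm initial}$ for which Algorithm \ref{algA} cycles through four nonstationary points.
\end{proposition}

\begin{proof}
The energy is even and is invariant under the rotation $J(x,y,z)=(-y,x,z)$. For $r\in(0,1)$ put
\[
c=1-r^2,\qquad t=\frac1{4r^2c},\qquad U_n=J^n(r,0,\sqrt c).
\]
Then $\ip{U_0}{U_1}=c$ and $\nabla E(U_0)=4r^2(U_0-U_1)$, so $g_0=-4r^2(U_1-cU_0)\ne0$. By symmetry,
\[
U_n-tg_n=U_{n+1}/c\qquad\text{for all }n.
\]
The retraction is normalization, so $U_{n+1}=\ortho(U_n,-g_n,t)$. Moreover $tY_{n-1}=S_{n-1}-S_n/c$. Adjacent sides of a square are orthogonal, and therefore $t_n^{\rm BB1}=t$.

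Choose $r$ so small that $t\ge t_{\min}$ and $t\|g_n\|=\sqrt{1-c^2}/c\le\inf_n\vartheta_n$, and take $t_0^{\rm initial}=t$. It remains to check the Judge step. For $D=U_1-cU_0$ we compute
\[
\ip{H_{U_0}D}D=r^4(12c^2+24c-36)-4r^4(1-c^2)<0.
\]
Also $\mathcal C_n=E_n=r^4$ for all $n$. Hence $m_n(s_n)\le\mathcal C_n-\sigma_ns_n$, and every step is kept.
\end{proof}

\subsection{Convergence for all small radii}
The cycles above surround a degenerate stationary point. We exclude such points by an error bound of the type studied by Luo and Tseng \cite{LT}.

\begin{assume}\label{eb}
We have $\omega(r)\to0$ as $r\to0$. There is $\lambda\in(0,L]$ such that for every $U\in\M$ some stationary point $Z$ satisfies $\|U-Z\|\le\|G(U)\|/\lambda$.
\end{assume}

Saddle points and continua of stationary points are allowed. If $\dim V<\infty$, the assumption holds for every $C^2$ Morse--Bott energy. This means that the stationary set is a union of closed submanifolds of the Grassmann manifold, with the Hessian nondegenerate in the normal directions. The bound follows from Taylor's formula near that set and from compactness away from it.

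The energy $\operatorname{tr}(U^TAU)$ is Morse--Bott for every symmetric matrix $A$. The assumption is also generic: if $E$ is smooth, then $E(U)+\operatorname{tr}(U^TAU)$ is a Morse function for almost every symmetric $A$. To see this, apply \cite[Chapter 1, \S7]{GP} to the embedding $U\mapsto UU^T$.

We call $N,L,M,\lambda,\omega$ the \emph{data}. They do not include $\dim V$. The next lemma collects the consequences of the error bound that we need. Related facts at local minimizers are proved in \cite{RB}.

\begin{lemma}\label{local}
Let Assumption \ref{eb} hold.
\begin{enumerate}
\item[(i)] For each $\delta>0$ there is $R(\delta)>0$, depending only on $\delta$ and the data, with the following property. Let $Z$ be stationary, $\|U-Z\|\le R(\delta)$, $p\in\mathcal T_U$ a unit vector, $0<s\le R(\delta)$ and $W=\ortho(U,p,s)$. Then
\begin{gather}
\|W-U-sp\|\le\delta s,\qquad \|G(W)-G(U)-sH_Zp\|\le\delta s,\label{lin}\\
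\|G(U)-H_Zw\|\le\delta\|G(U)\|\quad\text{for some $w$ with }\|w\|\le\|G(U)\|/\lambda.\label{rng}
\end{gather}
\item[(ii)] If $Z$ is stationary, the spectrum of $H_Z$ lies in $[-L,-\lambda]\cup\{0\}\cup[\lambda,L]$.
\item[(iii)] There are $r_0,C>0$ such that $|E(U)-E(Z)|\le C\|U-Z\|^2$ whenever $Z$ is stationary and $\|U-Z\|\le r_0$. If $U$ is also stationary, then $E(U)=E(Z)$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{main}
Let Assumption \ref{eb} hold. There is $\vartheta_*>0$, depending only on the data and on $c_0,\eta,\alpha$, with the following property. Run Algorithm \ref{algA} from any $U_0$, with any $t_{\min}$, any guesses $t_n^{\rm initial}$ and directions satisfying \eqref{angle}. Suppose that $\vartheta_n\le\vartheta_*$ for all $n$, or merely that $s_n\le\vartheta_*$ for all large $n$. Then:
\begin{enumerate}
\item[(i)] $\sum_ns_n<\infty$, and $U_n$ converges to some $U_*\in\M$;
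\item[(ii)] if $\sum_n\vartheta_n=\infty$, then $U_*$ is stationary;
\item[(iii)] if $\inf_n\vartheta_n>0$, then $\|U_n-U_*\|+\|g_n\|=O(q^n)$ for some $q<1$.
\end{enumerate}
\end{theorem}

Near a saddle point, a step accepted by the model may violate the Armijo condition, however small the radius is. The proof shows that such a step must increase the gradient norm, and uses this increase to pay for the error of the model.

\begin{proof}
We consider only indices beyond which $s_n\le\vartheta_*$.

\textbf{Step 1: long steps increase the gradient.} Put $\mu=c_0\lambda/2$, $\delta=\mu/(1+\lambda)$ and $R=R(\delta)$. We require $\vartheta_*\le\min\{R,\lambda R/\mu^2\}$.

If $\|g_n\|\le\lambda R$, there is a stationary $Z$ within distance $R$ of $U_n$. By \eqref{angle} and \eqref{rng},
\[
c_0\|g_n\|\le|\ip{p_n}{g_n}|\le\big(\|H_Zp_n\|/\lambda+\delta\big)\|g_n\|.
\]
Then \eqref{lin} gives $\|Y_n\|\ge(c_0\lambda-\delta\lambda-\delta)s_n=\mu s_n$. If instead $\|g_n\|>\lambda R$, then $\mu^2s_n\le\|g_n\|$. In both cases $\mu^2s_n^2\le\|Y_n\|^2+\|g_n\|s_n$. Since $\|Y_n\|^2=\|g_{n+1}\|^2-\|g_n\|^2-2\ip{g_n}{Y_n}$, we obtain from \eqref{lip} that
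\begin{equation}\label{key}
\mu^2s_n^2\le\|g_{n+1}\|^2-\|g_n\|^2+3\Lambda\|g_n\|s_n.
\end{equation}

\textbf{Step 2: a decreasing quantity.} Let $B_n=\max\{E_n,\mathcal C_n\}$ and $\eta'=\min\{\eta,1/2\}$. The Improve step yields $m_n(s_n)\le E_n-\sigma_ns_n/2$. Thus in both branches $m_n(s_n)\le B_n-\eta'c_0\|g_n\|s_n$. We require $\Lambda\vartheta_*\le\eta'c_0/2$. Then \eqref{second} gives
\[
E_{n+1}\le B_n-\tfrac12\eta'c_0\|g_n\|s_n+\varepsilon s_n^2,\qquad
\varepsilon=\Lambda\big(\omega(6\vartheta_*)+\vartheta_*\big).
\]
By \eqref{ref}, with $\kappa=(1-\alpha)\eta'c_0/2$,
\begin{equation}\label{Bn}
B_{n+1}\le B_n-\kappa\|g_n\|s_n+\varepsilon s_n^2.
\end{equation}
Our last requirement on $\vartheta_*$ is $\varepsilon\le\kappa\mu^2/(12\Lambda)$. Define
\[
\Phi_n=B_n-\frac{\kappa}{6\Lambda}\|g_n\|^2,\qquad x_n=\|g_n\|s_n+s_n^2.
\]
Combining \eqref{key} and \eqref{Bn}, we find a constant $c_1>0$ such that
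\begin{equation}\label{lyap}
\Phi_n-\Phi_{n+1}\ge\frac\kappa2\|g_n\|s_n+\frac{\kappa\mu^2}{12\Lambda}s_n^2\ge c_1x_n.
\end{equation}
As $\Phi_n$ is bounded below, $\sum_nx_n<\infty$. In particular $s_n\to0$.

\textbf{Step 3: finite length.} From here on, $C$ denotes constants independent of $n$. By \eqref{lip}, $\big|\|g_{n+1}\|^2-\|g_n\|^2\big|\le Cx_n$, so $\|g_n\|$ has a limit. If the limit is positive, $\sum_nx_n<\infty$ already gives $\sum_ns_n<\infty$. Suppose therefore that $g_n\to0$.

Choose stationary points $Z_n$ with $\|U_n-Z_n\|\le\|g_n\|/\lambda$. Then $\|Z_{n+1}-Z_n\|\to0$. By Lemma \ref{local}(iii), for large $n$ the value $E(Z_n)$ is a constant $E_*$, and $|E_n-E_*|\le C\|g_n\|^2$.

Put $u_n=|\mathcal C_n-E_n|$. From \eqref{ref} and \eqref{first},
\[
u_{n+1}\le\alpha\big(u_n+|E_{n+1}-E_n|\big)\le\alpha u_n+Cx_n,
\qquad\text{so}\qquad
\sum_{k\ge n}u_k\le C\Big(u_n+\sum_{k\ge n}x_k\Big).
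\]
Hence $u_n\to0$ and $\Phi_n\to E_*$. Summing \eqref{lyap} gives $c_1\sum_{k\ge n}x_k\le\Phi_n-E_*\le u_n+C\|g_n\|^2$. Consequently there is $C_1$ such that, for large $n$,
\begin{equation}\label{tail}
T_n:=\sum_{k\ge n}(x_k+u_k)\le C_1\big(\|g_n\|^2+u_n\big).
\end{equation}
We now use the telescoping argument of \L{}ojasiewicz (cf.\ \cite{AMA}). We have
\[
T_n-T_{n+1}=\|g_n\|s_n+s_n^2+u_n\ge s_n\big(\|g_n\|+\sqrt{u_n}\big)\ge s_n\sqrt{T_n/C_1}.
\]
Thus $s_n\le2\sqrt{C_1}(\sqrt{T_n}-\sqrt{T_{n+1}})$ and
\begin{equation}\label{len}
\sum_{k\ge n}s_k\le2\sqrt{C_1T_n}.
\end{equation}
Together with \eqref{lip}, this proves (i).

\textbf{Step 4: the limit and the rate.} By \eqref{range} and \eqref{angle}, $s_n\ge\min\{\vartheta_n,c_2\|g_n\|\}$ for some $c_2\in(0,1]$. If $G(U_*)\ne0$, then $s_n\to0$ forces $s_n=\vartheta_n$ for large $n$, and so $\sum_n\vartheta_n<\infty$. This proves (ii).

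If $\inf_n\vartheta_n>0$, then $g_n\to0$ and $s_n\ge c_2\|g_n\|$ for large $n$. Now \eqref{tail} gives $T_n-T_{n+1}\ge c_2T_n/C_1$. Hence $T_n$ decays geometrically, and (iii) follows from \eqref{len} and \eqref{lip}.
\end{proof}

\subsection{Explicit radii}
The threshold $\vartheta_*$ is usually unknown, and by Proposition \ref{cycle} none need exist without Assumption \ref{eb}. One rule removes both difficulties. Fix any $\vartheta>0$ and put
\begin{equation}\label{rule}
\vartheta_n=\vartheta\Big(\frac1{(1+\ell_n)^2}+\frac{\sigma_n}{b_n}\Big),\qquad
\ell_n=\sum_{k<n}s_k,\qquad b_n=1+\sum_{k<n}\sigma_ks_k.
\end{equation}
The term $\sigma_n/b_n$ and the argument that bounds $b_n$ are adapted from WNGrad \cite{WWB}; see also \cite{GS}. The first term keeps the radius bounded below along a path of finite length, so that it eventually stops restricting the steps.

\begin{theorem}\label{explicit}
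Let the radii be given by \eqref{rule}. Consider Algorithm \ref{algA}, or any method whose steps satisfy \eqref{range} for some $\tau>0$. Then $\sum_ns_n^2<\infty$, and the following hold.
\begin{enumerate}
\item[(i)] Under \eqref{weak}, $g_n\to0$ along the indices in \eqref{weak}.
\item[(ii)] Under \eqref{angle}, $\sum_n\|g_n\|^2<\infty$. In particular $g_n\to0$ and $\min_{k\le n}\|g_k\|=o(n^{-1/2})$.
\item[(iii)] Under \eqref{angle} and Assumption \ref{eb}, Algorithm \ref{algA} converges $R$-linearly to a stationary point. Moreover $\inf_n\vartheta_n>0$, and $s_n=\vartheta_n$ for only finitely many $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
All steps are bounded by $\bar s=\vartheta(1+\Gamma)$. Therefore
\[
\sum_n\frac{s_n}{(1+\ell_n)^2}\le(1+\bar s)\sum_n\Big(\frac1{1+\ell_n}-\frac1{1+\ell_{n+1}}\Big)\le1+\bar s.
\]
By \eqref{first} and $s_n^2\le\vartheta_ns_n$,
\[
E_{n+1}\le E_n-\Big(1-\frac{\Lambda\vartheta}{b_n}\Big)\sigma_ns_n+\frac{\Lambda\vartheta s_n}{(1+\ell_n)^2}.
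\]
If $b_m\ge2\Lambda\vartheta$ for some $m$, summation gives $\sum_{n\ge m}\sigma_ns_n\le2\Delta+2\Lambda\vartheta(1+\bar s)$. Hence $b_n$ is bounded in every case, that is, $\sum_n\sigma_ns_n<\infty$. It follows that $\sum_ns_n^2\le\sum_n\vartheta_ns_n<\infty$.

Since $\vartheta_n\ge\vartheta\sigma_n/\sup_kb_k$, the lower bound in \eqref{range} now yields
\[
\sum_n\min\{\sigma_n^2,\ \sigma_n\|D_n\|\}<\infty.
\]
At the indices in \eqref{weak} we have $\sigma_n\|D_n\|\ge\delta\|g_n\|^a$ and $\sigma_n\ge\delta\|g_n\|^a/C$, which proves (i). Under \eqref{angle} each term is at least $c_0^2\|g_n\|^2$, which proves (ii).

For (iii), Theorem \ref{main} applies because $s_n\to0$. Its first part shows that $\ell_n$ is bounded, so $\inf_n\vartheta_n>0$ and $s_n<\vartheta_n$ for large $n$. Its third part gives the rate.
\end{proof}

\section{Application to the Barzilai--Borwein method}\label{sec-bb}
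The experiments in \cite{DZZ} combine Algorithm \ref{algA} with gradient directions and BB guesses. We now show that for this choice the radius alone guarantees convergence. The following method is the stabilization of \cite{BDH}, transferred to $\M$.

\begin{algo}[Clipped BB method]\label{algB}
Fix $U_0\in\M$. At iteration $n$, choose $\vartheta_n>0$ and $\tilde t_n\in(0,\infty]$, and set
\[
t_n=\min\{\tilde t_n,\ \vartheta_n/\|g_n\|\},\qquad U_{n+1}=\ortho(U_n,-g_n,t_n).
\]
The guesses must satisfy $\inf_n\tilde t_n>0$ and
\begin{equation}\label{bbcond}
t_n^{\rm BB2}\le\tilde t_n\le t_n^{\rm BB1}\qquad\text{whenever }n\ge1\text{ and }\ip{S_{n-1}}{Y_{n-1}}>0.
\end{equation}
\end{algo}

We read a quotient in \eqref{bbsteps} with zero denominator as $+\infty$. Since $t_n^{\rm BB1}\ge1/\Lambda$, one may take $\tilde t_n=t_n^{\rm BB1}$. One may also take $\max\{t_n^{\rm BB2},t_{\min}\}$ with $t_{\min}\le1/\Lambda$, or alternate between the two as in \cite{DZZ}.

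The steps satisfy \eqref{range} with $\tau=\inf_n\tilde t_n$. So with the radii \eqref{rule}, Theorem \ref{explicit} gives $\sum_n\|g_n\|^2<\infty$ without any error bound. On the other hand, the cycles in Proposition \ref{cycle} are also cycles of Algorithm \ref{algB}.

\begin{theorem}\label{bb}
Let Assumption \ref{eb} hold. There is $\vartheta_*>0$, depending only on the data, such that every run of Algorithm \ref{algB} with $s_n\le\vartheta_*$ for all large $n$ has the following properties.
\begin{enumerate}
\item[(i)] $\sum_ns_n<\infty$, and $U_n$ converges to some $U_*\in\M$.
\item[(ii)] If $\sum_n\vartheta_n=\infty$, then $U_*$ is stationary.
\item[(iii)] If $\inf_n\vartheta_n>0$, then $t_n=\tilde t_n$ for all large $n$, the operator $H_{U_*}$ has positive spectral values, and
\[
\limsup_{n\to\infty}\|U_n-U_*\|^{1/n}\le1-\lambda_*/L_*,
\]
where $\lambda_*$ and $L_*$ are the smallest and largest of these values.
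\end{enumerate}
In particular, all three conclusions hold from every $U_0$ for every constant radius in $(0,\vartheta_*]$, and for the radii \eqref{rule} with any $\vartheta>0$.
\end{theorem}

The factor in (iii) is the one obtained by Li and Sun \cite{LS} for strictly convex quadratics.

The proof rests on a bound for the length of the path near an arbitrary stationary point. We obtain it by an induction through the spectrum, a device that goes back to \cite{DL,Ra} and was used with spectral intervals in \cite{AK}. Here the Hessian may be indefinite and singular, and the step sizes are not assumed to be bounded above or away from zero.

\begin{lemma}\label{length}
Let Assumption \ref{eb} hold. There are $K\ge1$ and $R>0$, depending only on the data, such that Algorithm \ref{algB} has the following property. If $Z$ is stationary, and $\|U_n-Z\|\le R$ and $s_n\le R$ for $m\le n<k$, then
\[
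\sum_{n=m}^{k-1}s_n\le K\big(\|g_m\|+s_m+\|g_k\|\big).
\]
\end{lemma}

\begin{proof}
Let $H=H_Z$, with spectral projectors $\Pi_{(\cdot)}$, and let $\beta=\sqrt{\lambda/(8L)}$. We take $R=R(\delta)$, where $\delta\le\min\{\beta/2,\beta\lambda/4\}$ will be fixed at the end. In this proof $C$ depends only on $L$ and $\lambda$, and not on $\delta$. Sums run over $m\le n<k$. Define
\[
z_n(a)=\|\Pi_{(-\infty,a)}g_n\|,\qquad \nu_n=\|\Pi_{(-\infty,0)}g_n\|,\qquad
\rho_n=\frac{\ip{Hg_n}{g_n}}{\|g_n\|^2},
\]
\[
\ell=\sum s_n,\qquad F(a)=\sum t_nz_n(a),\qquad \mathcal I=\|g_m\|+s_m+\|g_k\|+\delta\ell.
\]
By \eqref{lin}, for $m\le n<k$,
\begin{equation}\label{rec}
\|g_{n+1}-(I-t_nH)g_n\|\le\delta s_n,\qquad \|g_{n+1}\|\le(1+2Lt_n)\|g_n\|.
\end{equation}
For small enough $\delta$, \eqref{lin} also gives $\big|\ip{S_n}{Y_n}/\|S_n\|^2-\rho_n\big|\le\lambda/12$. The spectral theorem gives
\begin{equation}\label{ray}
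(a-\rho_n)\|g_n\|^2\le2Lz_n(a)^2\qquad(0<a\le L).
\end{equation}
Let $m<n<k$ and $\lambda\le a\le L$. If $t_n>3/(2a)$, then \eqref{bbcond} implies $\rho_{n-1}\le2a/3+\lambda/12\le3a/4$. Hence
\begin{equation}\label{cone}
t_n>\frac3{2a}\quad\Longrightarrow\quad z_{n-1}(a)\ge\beta\|g_{n-1}\|.
\end{equation}

\textbf{Step 1: the nonpositive spectrum.} By Lemma \ref{local}(ii) and \eqref{rec},
\begin{equation}\label{neg}
\nu_{n+1}\ge(1+\lambda t_n)\nu_n-\delta s_n.
\end{equation}
Summation gives $\lambda\sum t_n\nu_n\le\|g_k\|+\delta\ell$. By \eqref{rng}, the component of $g_n$ in $\ker H$ has norm at most $\delta\|g_n\|$. Thus
\begin{equation}\label{base}
z_n(\lambda)\le\nu_n+\delta\|g_n\|,\qquad F(\lambda)\le C\mathcal I.
\end{equation}

\textbf{Step 2: long step sizes.} We claim that if $\lambda\le a\le L$, $m<n<k$ and $t_n>3/(2a)$, then
\begin{equation}\label{charge}
s_n\le C\big(t_nz_n(a)+t_{n-1}z_{n-1}(a)\big).
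\end{equation}

\emph{Case 1: $t_n>3/(2\lambda)$.} Using \eqref{cone} with $\lambda$ in place of $a$, and then \eqref{base}, we get $\nu_{n-1}\ge\beta\|g_{n-1}\|/2$. By \eqref{neg} and \eqref{rec},
\[
z_n(a)\ge\nu_n\ge\frac\beta4(1+\lambda t_{n-1})\|g_{n-1}\|\ge\frac{\beta\lambda}{8L}\|g_n\|.
\]
Multiplying by $t_n$ gives \eqref{charge}.

\emph{Case 2: $t_{n-1}\le1/(2L)$.} By \eqref{rec} and \eqref{cone},
\[
z_n(a)\ge\frac12z_{n-1}(a)-\frac{\delta}{2L}\|g_{n-1}\|\ge\frac\beta4\|g_{n-1}\|\ge\frac\beta8\|g_n\|,
\]
and \eqref{charge} follows in the same way.

\emph{Case 3: $t_n\le3/(2\lambda)$ and $t_{n-1}>1/(2L)$.} Now $\|g_n\|\le4Lt_{n-1}\|g_{n-1}\|$. So \eqref{cone} gives $s_n\le6L(\lambda\beta)^{-1}t_{n-1}z_{n-1}(a)$. This proves the claim.

\textbf{Step 3: induction through the spectrum.} Fix $a\in[\lambda,L]$ and put $y_n=\|\Pi_{[a,6a/5)}g_n\|$. Note that $|1-x|\le1-x/9$ for $0\le x\le9/5$. So if $t_n\le3/(2a)$, then \eqref{rec} gives
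\[
y_{n+1}\le y_n-\tfrac\lambda9t_ny_n+\delta s_n.
\]
If $t_n>3/(2a)$, the same inequality holds with $2Ls_n$ added on the right. We sum over $n$ and apply \eqref{charge} to the added terms with $n>m$. This gives
\[
\tfrac\lambda9\sum t_ny_n\le\|g_m\|+\delta\ell+2Ls_m+CF(a).
\]
Since $z_n(6a/5)\le z_n(a)+y_n$, we conclude that $F(6a/5)\le C(F(a)+\mathcal I)$.

Starting from \eqref{base}, we reach some $a>L$ after $1+\lfloor\log_{6/5}(L/\lambda)\rfloor$ such steps, and there $F(a)=\ell$. Hence $\ell\le K_0\mathcal I$, where $K_0\ge1$ depends only on $L$ and $\lambda$. Taking $\delta\le1/(2K_0)$ proves the lemma with $K=2K_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bb}]
With $K$ and $R$ from Lemma \ref{length}, put
\[
K_1=K(3+\Lambda),\qquad \gamma=\frac{R}{\lambda^{-1}+\Lambda K_1},\qquad
\vartheta_*=\frac{\gamma}{32\Lambda^2K_1}.
\]
Then $\Lambda\vartheta_*\le\gamma/4$ and $\gamma\le R$. After discarding finitely many iterations, we may assume that $s_n\le\vartheta_*$ for all $n$.

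\textbf{Step 1: blocks with small gradients.} We claim that
\begin{equation}\label{block}
\|g_n\|\le\gamma\ \text{ for }m\le n<k\quad\Longrightarrow\quad\sum_{n=m}^{k-1}s_n\le K_1\gamma.
\end{equation}
Choose a stationary $Z$ with $\|U_m-Z\|\le\gamma/\lambda$. Suppose that $m\le j<k$ and $\sum_{n=m}^{j-1}s_n\le K_1\gamma$, as is true for $j=m$. By \eqref{lip}, the points $U_m,\dots,U_j$ lie within $\gamma/\lambda+\Lambda K_1\gamma=R$ of $Z$, and $\|g_{j+1}\|\le(1+\Lambda)\gamma$. Lemma \ref{length} then gives $\sum_{n=m}^{j}s_n\le K_1\gamma$. The claim follows by induction.

\textbf{Step 2: finite length.} Fix $k$. Call an index $n<k$ \emph{high} if $\|g_n\|\ge\gamma/2$, and \emph{low} otherwise. Let $A$ and $A'$ be the sums of $s_n$ over the high and the low indices, respectively.

Consider the maximal blocks of consecutive indices in $[0,k)$ on which $\|g_n\|\le\gamma$, and keep those that contain a low index. Each of them, except possibly the last, is followed by a gradient of norm greater than $\gamma$. Immediately after its last low index, the gradient norm is at most $\gamma/2+\Lambda\vartheta_*\le3\gamma/4$. By \eqref{lip}, such a block therefore contributes at least $\gamma/(4\Lambda)$ to $A$. So there are at most $1+4\Lambda A/\gamma$ blocks, and \eqref{block} gives
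\[
A'\le K_1(\gamma+4\Lambda A).
\]
By \eqref{first}, $E_{n+1}-E_n$ is at most $-\gamma s_n/4$ at a high index and at most $\Lambda\vartheta_*s_n$ at a low one. Hence
\[
\frac\gamma4A\le\Delta+\Lambda\vartheta_*A'\le\Delta+\Lambda\vartheta_*K_1\gamma+\frac\gamma8A.
\]
Thus $A$ and $A'$ are bounded independently of $k$, which proves (i). If $G(U_*)\ne0$, then $s_n\to0$ and $\inf_n\tilde t_n>0$ force $s_n=\vartheta_n$ for large $n$. This proves (ii).

\textbf{Step 3: the limiting step sizes.} Let $\inf_n\vartheta_n>0$. Then $g_n\to0$, and $t_n=\tilde t_n$ for large $n$ because $s_n\to0$. We use the notation of the proof of Lemma \ref{length} with $Z=U_*$. In \eqref{lin}, \eqref{rng}, \eqref{rec} and \eqref{neg}, the number $\delta$ may now be replaced by a sequence tending to zero.

Letting $k\to\infty$ in Lemma \ref{length} gives $\sum_{j\ge n}s_j\le K(1+t_n)\|g_n\|$ for large $n$. Since $\nu_j\to0$, summing \eqref{neg} gives $(1+\lambda t_n)\nu_n=o(\sum_{j\ge n}s_j)$. Therefore $\nu_n=o(\|g_n\|)$. The component of $g_n$ in $\ker H$ is also $o(\|g_n\|)$. As $g_n\ne0$, the operator $H$ has positive spectral values, and
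\begin{equation}\label{small}
z_n(\lambda_*)=o(\|g_n\|).
\end{equation}
It follows that $\rho_n\ge\lambda_*-o(1)$ and $\|Hp_n\|^2\le L_*\rho_n+o(1)$. By \eqref{lin} and \eqref{bbcond},
\[
1/L_*-o(1)\le t_n\le1/\lambda_*+o(1).
\]

\textbf{Step 4: the rate.} Let $1-\lambda_*/L_*<q'<q<1$, and choose $\varepsilon>0$ with $(1+\varepsilon)^2-1\le q'$. For $a\in[\lambda_*,L_*]$ put $y_n=\|\Pi_{[a,(1+\varepsilon)a)}g_n\|$, and let $n$ be large.

If $t_n\le(1+\varepsilon)/a$, then $|1-t_nx|\le q'$ for all $x\in[a,(1+\varepsilon)a)$. Otherwise $\rho_{n-1}\le a/(1+\varepsilon)+o(1)$. In that case \eqref{ray} and the boundedness of the step sizes give $y_{n+1}\le\|g_{n+1}\|\le Cz_{n-1}(a)$, with $C$ independent of $n$. In both cases,
\begin{equation}\label{band}
y_{n+1}\le q'y_n+Cz_{n-1}(a)+o(\|g_n\|).
\end{equation}
Let $P_n=\max_{j\le n}q^{-j}\|g_j\|$, a nondecreasing sequence. Suppose that $z_n(a)=o(q^nP_n)$. By \eqref{band}, the numbers $v_n=y_n/(q^nP_n)$ satisfy $v_{n+1}\le(q'/q)v_n+o(1)$, so they tend to zero. Hence $z_n((1+\varepsilon)a)=o(q^nP_n)$.

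Starting from \eqref{small}, finitely many such steps give $q^{-n}\|g_n\|=o(P_n)$. Then $P_n$ is eventually constant, so $\|g_n\|=O(q^n)$. Since $t_n$ is bounded, $\|U_n-U_*\|=O(q^n)$ as well. This proves (iii).

Finally, for the radii \eqref{rule}, Theorem \ref{explicit} gives $s_n\to0$. Then (i) shows that $\ell_n$ is bounded, and so $\inf_n\vartheta_n>0$.
\end{proof}

\begin{remark}
The proof of (i)--(iii) uses only \eqref{lip}, \eqref{first}, Lemma \ref{local} and a lower bound on $E$. It therefore applies to unconstrained minimization in a Hilbert space, with $\ortho(U,D,t)=U+tD$ and with $\Delta$ replaced by the initial gap. The objective must be bounded below, have a bounded and uniformly continuous Hessian, and satisfy the error bound. For such Hessians, this replaces the strong convexity in \cite{BDH} by a condition that allows saddle points and non-isolated minimizers.
\end{remark}

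\section{Concluding remarks}\label{sec-end}
We have replaced the unknown radii in the convergence theorem of \cite{DZZ} by radii that can be used in a computation. Under an error bound, every small constant radius gives linear convergence of the iterates, and without it every constant radius can fail. The rule \eqref{rule} applies in both situations. With BB step sizes, these guarantees require only one gradient and one retraction per iteration.

Several questions remain. Our thresholds $\vartheta_*$ are far from sharp, and we do not claim that they cover the value $0.2$ used in \cite{DZZ}. We have not verified Assumption \ref{eb} for a particular Kohn--Sham energy, nor tested \eqref{rule} numerically. The limit is shown to be stationary, but it need not be a local minimizer.

\appendix
\section{Proofs of Lemmas \ref{taylor} and \ref{local}}\label{app}
Let $X(t)$ be a smooth curve in $\M$. Write $X'=D+X\Omega$ with $D\in\mathcal T_X$ and $\Omega$ skew-symmetric. The invariance of $E$ gives $G(UQ)=G(U)Q$ and $(E\circ X)'=\ip{G(X)}{X'}$. Differentiating $G$, we find
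\[
(G\circ X)'=H_XX'-XD^TG(X)+G(X)\Omega.
\]
The last two terms are orthogonal to each other and to $G(X)$. Therefore
\begin{equation}\label{curve}
\|(G\circ X)'-H_XX'\|\le\|G(X)\|\,\|X'\|,
\end{equation}
and $\|G\|$ is $L$-Lipschitz with respect to arc length.

Let $U,W\in\M$ and $S=W-U$, with $\|S\|\le1$. The curve
\begin{equation}\label{path}
X(t)=(U+tS)\big(I_N-t(1-t)S^TS\big)^{-1/2},\qquad 0\le t\le1,
\end{equation}
joins $U$ to $W$ in $\M$, and $\|X'\|\le\frac2{\sqrt3}\|S\|+\frac23\|S\|^2\le2\|S\|$.

Suppose that $U$ and $W$ lie within distance $r\le1/3$ of a point $Z\in\M$. Then $X$ stays within $3r$ of $Z$, so $\|G(X)\|\le\|G(Z)\|+6Lr$. Put $\chi=\omega(3r)+\|G(Z)\|+6Lr$. Integrating \eqref{curve} gives
\[
\|G(X(t))-G(U)-H_Z(X(t)-U)\|\le2\chi t\|S\|.
\]
Setting $t=1$, and also inserting this bound into $\int_0^1\ip{G(X)}{X'}\,dt$, we obtain
\begin{gather}
\|G(W)-G(U)-H_ZS\|\le2\chi\|S\|,\label{T1}\\
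\big|E(W)-E(U)-\ip{G(U)}S-\tfrac12\ip{H_ZS}S\big|\le2\chi\|S\|^2.\label{T2}
\end{gather}

\begin{proof}[Proof of Lemma \ref{taylor}]
Every point of the Grassmann manifold is joined to a minimizer by a geodesic of length at most $\pi\sqrt N/2$ \cite{EAS}. Hence $\Gamma\le\pi L\sqrt N/2$ and $\Delta\le\pi^2LN/8$. Since $\omega\le2L$, the Lipschitz continuity of $G$ follows from \eqref{T1} for nearby points, and from the bound on $\Gamma$ for distant ones.

If $s\le1/(6M)$, then $\|W-U-sp\|\le Ms^2$ and $\|W-U\|\le2s\le1/3$. In this case \eqref{lip}--\eqref{second} follow from \eqref{T1} and \eqref{T2} with $Z=U$ and $r=2s$. For $s>1/(6M)$ they hold after enlarging $\Lambda$, because $\|W-U\|$, $\Gamma$, $\Delta$ and $\|H_U\|$ are bounded in terms of $N$ and $L$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{local}]
For stationary $Z$ we have $\chi=\omega(3r)+6Lr$, which tends to zero with $r$, uniformly in $Z$.

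(i) Write $R=R(\delta)$. For small $R$, the inequalities \eqref{lin} follow from Assumption \ref{basic} and from \eqref{T1} with $r=3R$. Next choose a stationary $Z'$ with $\|U-Z'\|\le\|G(U)\|/\lambda\le2LR/\lambda$, and put $w=U-Z'$. Apply \eqref{T1} to the pair $Z',U$ with $r=(1+2L/\lambda)R$. It gives $\|G(U)-H_Zw\|\le2\chi\|G(U)\|/\lambda$, which is \eqref{rng} for small $R$.

(ii) Suppose not. Then for some $0<a\le b<\lambda$, the spectral projector $\Pi$ of $H_Z$ for the set $\{a\le|x|\le b\}$ is nonzero. Take a unit vector $v$ in its range. It belongs to $\mathcal T_Z$, so we may put $U_s=\ortho(Z,v,s)$. As $s\to0$, part (i) gives
\[
G(U_s)=sH_Zv+o(s)=H_Zw_s+o(s),\qquad \|w_s\|\le(b/\lambda+o(1))s.
\]
Hence $a\|sv-\Pi w_s\|\le\|H_Z(sv-w_s)\|=o(s)$. This implies $1\le b/\lambda$, a contradiction.

(iii) The quadratic bound is \eqref{T2} applied to the pair $Z,U$. Now let $Z,Z'$ be stationary points at a small distance $r$, and let $X$ be the curve \eqref{path} joining them. By \eqref{T1}, $\|H_Z(Z'-Z)\|\le2\chi r$. Also $\|X(\frac12)-(Z+Z')/2\|\le r^2/4$. A second use of \eqref{T1} gives
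\[
\|G(X(\tfrac12))\|\le3\chi r+Lr^2/4.
\]
So if $r_0$ is small enough and $r\le r_0$, Assumption \ref{eb} provides a stationary point within $3r/5$ of both $Z$ and $Z'$. Repeating this $j$ times joins $Z$ to $Z'$ by a chain of stationary points with $2^j$ links, each of length at most $(3/5)^jr$. The quadratic bound then gives $|E(Z)-E(Z')|\le C(18/25)^jr^2$, which tends to zero as $j\to\infty$.
\end{proof}

\end{document}
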